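# A Rice-Type Theorem for Approximating Strategic Properties in Multi-Agent Systems with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking ATL\* under imperfect information and perfect recall is undecidable, so it is approximated: states are replaced by winning or losing sinks, observations are changed, or recall is removed. We determine which guarantees of this kind an algorithm can offer. Fix a coalition of $n$ agents and a finite set of private signals in terms of which the modifications are described, and consider formulas with one strategic operator over arbitrary finite models. We prove that a question about which modified models satisfy the formula is decidable if and only if its answer is determined by those with hierarchical information. If $h\ge 1$ levels of hierarchy are needed, the question is $h$-EXPTIME-complete for ATL and $(h+1)$-EXPTIME-complete for ATL\*. In particular, telling "the coalition wins in a weaker model" from "it loses in a stronger model" is decidable exactly when a graph on the agents is acyclic. We derive a sound procedure that is optimal for guarantees of this kind. We also show that the least number of private bits per round with which $n\ge2$ agents can win is computably approximable within the factor $(n+1)/2$, and within no smaller factor.

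## 1 Introduction

Alternating-time Temporal Logic (ATL) and its extension ATL\* [1] express what coalitions can enforce in a multi-agent system. Their model checking problem is decidable under perfect information. Under imperfect information and perfect recall it is not [12], and one settles for procedures that are sound but sometimes inconclusive. These procedures verify a modified model and transfer the verdict back. They change the information of the agents [4], reduce their memory [3], or, as proposed by Ferrando and Malvone [13], replace some states by a winning or a losing sink. Ferrando and Malvone assess their procedure by experiment, and set the aim of covering more games. Undecidability says that no procedure covers all of them, but it does not say how far one can go.

In this contribution we settle the matter for guarantees expressed through three operations: deleting the states that carry given signals, changing which signals an agent can distinguish, and making agents memoryless. We call a combination of these operations a *variant*. A variant has *height* $h$ if the agents that keep their recall are linearly ordered by information, in $h$ levels. For a fixed coalition of $n$ agents, a fixed set of signals, and formulas with one strategic operator, we prove the following.

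- The only computable information about the set of winning variants is which variants of finite height it contains. The height needed to answer a question, when positive, determines its exact complexity (Theorem 5).
- For a weaker variant $I$ and a stronger variant $J$, one can tell "$I$ wins" from "$J$ does not win" exactly when a variant of finite height lies between them (Theorem 6).
- Checking the variants of height at most $h$ is a sound procedure in $(h+1)$-EXPTIME. If a condition on the set of winning variants makes some sound procedure in this class conclusive, then it makes ours conclusive (Theorem 7). The case $h=1$ is the 2EXPTIME budget of [13].

As an application, we find the best factor within which the information needed by a coalition can be approximated, for each of these time bounds and for unlimited time (Theorem 8).

The lower bounds apply to all algorithms, whatever their method. They do not follow from the hardness of exact model checking. A reduction now has to produce games that agents who see little can win honestly, and that agents who see almost everything cannot win by cheating.

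**Structure of the work.** Section 2 recalls the logic and the known bounds that we use. Section 3 introduces a running example. Section 4 presents the procedure, with its complexity and soundness. Section 5 proves the classification and the optimality of the procedure. Section 6 gives the application, and Section 7 concludes.

**Related work.** One line of research designs sound approximations, for perfect recall [3, 4, 13] or for memoryless strategies [16]. We take the two sinks from [13]. To our knowledge, this line has no lower bounds on attainable precision beyond the hardness of the exact problem.

A second line studies the exact problem. Hierarchical information makes it decidable [6, 17, 18, 19], and for fixed architectures a hierarchy is also necessary [14, 20]. These are the results closest to ours: they correspond to the case $I=J$ of Theorem 6. Other decidable classes restrict the transitions of the model [5, 7, 8]. Our theorems concern guarantees that hold for all transition structures, so they are complementary to these classes. Minimal observation for a single controller is studied in [10].

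Two ideas come from elsewhere. Solving a promise problem by placing a tractable problem between its two sides is the sandwich method of promise constraint satisfaction [2, 9]. Comparing the answers of two agents to the same query is a classical test in distributed synthesis [19] and in multi-prover proofs [15].

## 2 Preliminaries

### 2.1 Model

**Definition 1.** A *concurrent game structure with imperfect information* (iCGS) is a tuple $M=\langle Ag,AP,S,s_0,\{Act_i\}_{i\in Ag},\{\sim_i\}_{i\in Ag},\delta,V\rangle$. Here $Ag$, $AP$, $S$ and $Act_i$ are finite nonempty sets of agents, atoms, states and actions, and $s_0\in S$ is the initial state. Each $\sim_i$ is an equivalence relation on $S$. The function $\delta:S\times\prod_i Act_i\to S$ gives the transitions, and $V:S\to2^{AP}$ gives the labels.

We omit the usual protocol function. An agent knows which actions are available to it, so an unavailable action can be read as the first available one. Likewise, in our constructions an action that has no meaning in a state is read as a fixed meaningful one.

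### 2.2 Syntax

The state formulas $\varphi$ and path formulas $\psi$ of ATL\* are given by

$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle\Gamma\rangle\!\rangle\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi,$$

where $q\in AP$ and $\Gamma\subseteq Ag$. The operators $\mathsf R$ and $\mathsf G$ are the usual abbreviations.

A *goal* is a path formula built from atoms and Boolean constants with $\wedge,\vee,\mathsf X,\mathsf U,\mathsf R$. As in [13], an LTL formula becomes a goal when it is put in negation normal form and its negated atoms are replaced by fresh ones. Goals are *monotone*: adding atoms to the labels of a path preserves their truth. The *ATL goals* are $\mathsf Xp$, $p\,\mathsf U\,q$ and $p\,\mathsf R\,q$, where $p,q$ are atoms or constants. The ATL goal $\mathsf Gp$ is called a *safety goal*.

### 2.3 Semantics

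The *observation* of agent $i$ in a state is the $\sim_i$-class of that state. A *strategy* for $i$ maps nonempty finite sequences of observations to actions. It is *memoryless* if it depends only on the last observation. We have $(M,s)\models\langle\!\langle\Gamma\rangle\!\rangle\psi$ if the agents in $\Gamma$ have strategies such that $\psi$ holds on every path from $s$ along which they follow them. The other clauses are standard.

When one coalition is considered, we merge the remaining agents into an *opponent*. A *game with $k$ agents* is a pair $(N,\chi)$, where $N$ is an iCGS with agents $1,\dots,k$ and an opponent, and $\chi$ is a goal. The game is *won* if $(N,s_0)\models\langle\!\langle\{1,\dots,k\}\rangle\!\rangle\chi$. It is *$k$-hierarchical* if ${\sim_k}\subseteq\dots\subseteq{\sim_1}$.

We use two known results.

**Theorem 1 ([12]).** From a Turing machine one can compute a game with two agents and a safety goal that is won if and only if the machine does not halt on the empty word.

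**Theorem 2.** Fix $k\ge1$. Deciding whether a $k$-hierarchical game is won is $k$-EXPTIME-complete for ATL goals, with hardness already for safety goals. It is $(k+1)$-EXPTIME-complete for arbitrary goals.

The upper bounds come from the automata constructions of [6, 14, 17, 19]. These spend one exponential per agent, starting from a universal automaton whose size is polynomial for ATL goals and exponential in general. The lower bounds go back to Peterson and Reif [18]. Since their model differs from ours, the appendix gives their argument in the present setting.

## 3 Three rovers scenario

Three rovers carry out a mission in a hostile environment. In each round they receive a public message, and each of three sensors reports one bit. Rover $i$ reads only sensor $i$. The terrain and the mission are arbitrary, so verification is undecidable.

The designer of a sound tool could still promise to report failure whenever the mission would fail even with better equipment. Consider three meanings of "better equipment":

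- (a) every rover reads all three sensors;
- (b) rover $i$ reads all sensors except sensor $i+1$ (modulo 3);
- (c) as in (b), except that rover 3 reads all three sensors.

Promise (a) can be kept, because the rovers then act as a single agent. In (b) and (c) rovers 1 and 2 have incomparable information, so the better equipped system is itself undecidable. However, the tool does not have to solve that system. It only has to tell the missions that succeed with the original equipment from those that fail with the better one.

We will see that, for LTL missions, keeping promise (a) is 2EXPTIME-complete, keeping (c) is 4EXPTIME-complete, and keeping (b) is impossible. The last fact involves all three rovers: in (b), of any two rovers, one reads the original sensor of the other.

## 4 Our procedure

From now on we fix a coalition $\Gamma=\{1,\dots,n\}$ and a finite nonempty set $\Omega$ of *signals*. We first describe the ways in which a model may be modified. We then select the modifications that can be verified, and check them.

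### 4.1 Phase 0: instances and variants

**Definition 2 (Instance).** An *instance* $\mathcal G$ consists of:

- a structure as in Definition 1, for $\Gamma$ and an opponent, but without the relations $\sim_i$;
- a *public observation* $pub(s)$, from an arbitrary finite set, for each state $s$;
- a value $sig(s)\in\Omega\cup\{\square\}$ for each state $s$;
- a goal $\psi$.

A state $s$ with $sig(s)=\square$ is called *blank*.

**Definition 3 (Variant).** A *variant* $A$ consists of:

- a *status* function $st_A:\Omega\to\{\bot,\mathit{keep},\top\}$, where we write $K_A$ for the set of kept signals;
- an equivalence relation $A_i$ on $K_A$ for each $i\in\Gamma$;
- a set $Rec_A\subseteq\Gamma$ of agents with recall.

The iCGS $\mathcal G[A]$ is obtained as follows. Add two absorbing states: $s_\bot$, labelled $\emptyset$, and $s_\top$, labelled $AP$. Replace every state whose signal has status $\bot$ by $s_\bot$, and every state whose signal has status $\top$ by $s_\top$. In a remaining state $s$, agent $i$ observes $pub(s)$ together with the $A_i$-class of $sig(s)$, or with $\square$ if $s$ is blank. All agents recognise the two sinks.

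We say that $A$ *wins* $\mathcal G$ if $\Gamma$ can enforce $\psi$ from the initial state of $\mathcal G[A]$ with strategies that are memoryless for the agents outside $Rec_A$. We write $Win(\mathcal G)$ for the set of variants that win $\mathcal G$.

The system to be verified is itself described by a variant $P$. Every iCGS arises in this way: take $\Omega=S$, let $sig$ be the identity and $pub$ constant, keep all signals, and set $P_i={\sim_i}$ and $Rec_P=\Gamma$.

**Definition 4 (Order).** Order the statuses by $\bot<\mathit{keep}<\top$. We write $I\le J$ if $st_I\le st_J$ pointwise, $Rec_I\subseteq Rec_J$, and $J_i\subseteq I_i$ on $K_I\cap K_J$ for every $i\in\Gamma$.

Two facts follow directly from the order on statuses.

- (O1) If $I\le H\le J$, then $K_I\cap K_J\subseteq K_H$.
- (O2) If $I\le J$ and $\omega\notin K_I\cap K_J$, then $st_I(\omega)=\bot$ or $st_J(\omega)=\top$.

By (O1) the relation $\le$ is transitive, and so it is a partial order. We write ${\uparrow}A$ and ${\downarrow}A$ for the sets of variants above and below $A$, including $A$. An *up-set* is an upward closed set of variants.

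### 4.2 Phase 1: find hierarchical variants

**Definition 5 (Height).** If the relations $A_i$ with $i\in Rec_A$ form a chain under inclusion, then $ht(A)$ is the number of distinct relations among them. Otherwise $ht(A)=\infty$.

The following graph tells us whether a variant of small height lies between two given ones.

**Definition 6 (Conflict graph).** Let $I\le J$. The graph $D(I,J)$ has vertex set $Rec_I$. It has an edge $i\to j$ if two signals of $K_I\cap K_J$, the *witnesses* of the edge, are related by $J_i$ but not by $I_j$. We write $len(I,J)$ for the largest number of vertices on a path, with $len(I,J)=\infty$ if there is a cycle and $len(I,J)=0$ if $Rec_I=\emptyset$.

An edge $i\to j$ means that $j$, even in the weaker variant, sees something that $i$ misses even in the stronger one. Since $I\le J$, there are no loops.

**Lemma 1.** If $I\le J$, then $len(I,J)=\min\{ht(H): I\le H\le J\}$.

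*Proof.* Let $I\le H\le J$ with $ht(H)$ finite, and let $i\to j$ be an edge. By (O1) its witnesses are kept by $H$. They are related by $H_i$, because $H\le J$, and not by $H_j$, because $I\le H$. As $H_i$ and $H_j$ are comparable, $H_j\subsetneq H_i$. Hence $len(I,J)\le ht(H)$.

Conversely, suppose that $D(I,J)$ is acyclic. Let $\lambda(i)$ be the largest number of vertices on a path ending in $i$. Define $H$ to keep $K=K_I\cap K_J$, to give status $\bot$ to the signals with $st_I=\bot$, and to give status $\top$ to all other signals. By (O2), $st_I\le st_H\le st_J$. Put $Rec_H=Rec_I$. On $K$, put $H_i=I_i$ for $i\notin Rec_I$, and

$$H_i=\bigcap\{I_j: j\in Rec_I,\ \lambda(j)\le\lambda(i)\}\qquad\text{for } i\in Rec_I.$$

Then $I\le H$ and $ht(H)\le len(I,J)$. If $\lambda(j)\le\lambda(i)$, there is no edge $i\to j$, so $J_i\subseteq I_j$ on $K$. Hence $H\le J$. ∎

**Example 1.** For the rovers $\Omega=\{0,1\}^3$, and $P_i$ relates the signals that agree on bit $i$. Let $J$ describe the better equipment. In case (a), $D(P,J)$ has no edges. In case (b) it is the cycle $1\to2\to3\to1$. In case (c) it is the path $1\to2\to3$, and Lemma 1 produces the variant in which rover $i$ reads sensors $1,\dots,i$.

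Sinks can also break a cycle. If in case (b) we let $J$ give status $\top$ to the signals whose third bit is 1, then the edge $2\to3$ disappears.

### 4.3 The overall model checking procedure

The procedure has a parameter $h$ that sets its precision.

```
Algorithm 1: Approximate_h(G, P)
1: for each variant H with ht(H) ≤ h do
2:     if H ≤ P and H wins G then return ⊤
3:     if P ≤ H and H does not win G then return ⊥
4: return ?
```

**Theorem 3.** Let $h\ge1$. The winning variants of height at most $h$ can be listed in $h$-EXPTIME for ATL goals, and in $(h+1)$-EXPTIME for arbitrary goals. For $h=0$ polynomial space suffices. The same bounds hold for Algorithm 1, even if $\Omega$ is part of the input.

*Proof.* There are at most $3^{|\Omega|}|\Omega|^{n|\Omega|}2^n$ variants. To decide whether $H$ wins, enumerate the exponentially many memoryless strategy profiles of the agents outside $Rec_H$, and substitute each into the transition function of $\mathcal G[H]$. Among the other agents, merge those that have the same relation. The result is an $ht(H)$-hierarchical game of polynomial size, to which Theorem 2 applies. If $ht(H)=0$, what remains is LTL model checking, which is in PSPACE. ∎

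### 4.4 Soundness

The next lemma extends the preservation results for negative and positive sub-models in [13].

**Lemma 2.** For every instance $\mathcal G$, the set $Win(\mathcal G)$ is an up-set.

*Proof.* Let $I\le J$, and let $\sigma$ be a winning profile for $I$. Call a state *common* if it is blank or has its signal in $K_I\cap K_J$. On common states, the observation of an agent under $J$ determines its observation under $I$. Let $\tau_i$ translate the observations that $\sigma_i$ depends on, and then apply $\sigma_i$. If one of them belongs to no common state, $\tau_i$ plays a fixed action. The strategy $\tau_i$ is memoryless whenever $\sigma_i$ is, so $\tau$ is allowed under $J$.

Fix a sequence of actions of the opponent. The play of $\sigma$ in $\mathcal G[I]$ and the play of $\tau$ in $\mathcal G[J]$ coincide until the underlying structure first reaches a state that is not common. By (O2), from then on either the first play has only empty labels, or the second has only full labels. So at every position the label of the second play contains that of the first. The first play satisfies $\psi$, and by monotonicity so does the second. ∎

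A *procedure* is an algorithm that halts on every instance with output $\top$, $\bot$ or $?$. It is *conclusive* on an instance if the output is not $?$. It is *sound* for $P$ if it outputs $\top$ only when $P$ wins, and $\bot$ only when $P$ does not win. Lemma 2 immediately gives the following.

**Theorem 4.** Algorithm 1 is sound for $P$.

With $\Omega=S$, the perfect-information negative and positive sub-models of [13] are variants of height 1, below and above $P$ respectively. The CTL\* tests of [13] are covered too. If all paths satisfy $\psi$, then $P$ wins without recall. If no path does, then the variant with perfect information does not win. Thus, for a formula $\langle\!\langle\Gamma\rangle\!\rangle\psi$ with $\psi$ a goal, $\mathit{Approximate}_1$ returns every verdict justified by the preservation lemmas of [13].

Nested formulas are handled bottom-up, by keeping a lower and an upper bound on the set of states that satisfy each subformula. Negation complements and swaps the bounds, and conjunction intersects them. For a strategic subformula, push the negations down to its maximal state subformulas, and replace these, negated or not, by fresh atoms. Its lower bound is the set of states from which Algorithm 1 returns $\top$ when the atoms denote their lower bounds. Its upper bound is the set of states from which Algorithm 1 does not return $\bot$ when they denote their upper bounds. By monotonicity this is sound for all of ATL\*. Our optimality results concern formulas with one strategic operator.

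## 5 Optimality

We now show that no algorithm learns more about $Win(\mathcal G)$ than Theorem 3 provides. We need some auxiliary constructions first. Every instance built in this section has a blank initial state.

### 5.1 Combining instances

**Lemma 3.** From instances $\mathcal G_1,\dots,\mathcal G_m$ with blank initial states, one can compute in polynomial time instances $\bigwedge_c\mathcal G_c$ and $\bigvee_c\mathcal G_c$ whose sets of winning variants are $\bigcap_c Win(\mathcal G_c)$ and $\bigcup_c Win(\mathcal G_c)$. If all the goals are safety goals, so are the new ones.

*Proof.* Take the disjoint union, and add $c$ to the public observation of every state of $\mathcal G_c$. Add a blank initial state with a public observation of its own. There the opponent (for $\bigwedge$) or agent 1 (for $\bigvee$) chooses the component in which the play continues. The component is always visible, so even memoryless strategies can be chosen independently in each.

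If all goals are $\mathsf Gp$, label the new state with $p$ and keep this goal. Otherwise, label the initial state of $\mathcal G_c$ with a fresh atom $q_c$, and use the goal $\mathsf X\bigvee_c(q_c\wedge\psi_c)$. For $m=0$, use a single blank state in which $p$ is true or false, respectively. ∎

**Lemma 4.** For every variant $I$ there is an instance $\mathcal T_I$ with a safety goal such that $Win(\mathcal T_I)={\uparrow}I$.

*Proof.* We take the conjunction of the tests below. Each has goal $\mathsf Gp$, starts in a blank state, and ends in a blank absorbing state that is either good or bad. The atom $p$ holds everywhere except in the bad state.

1. For each $\omega$ with $st_I(\omega)\ne\bot$, the play visits a state with signal $\omega$ and then the good state. A variant $J$ wins if and only if $st_J(\omega)\ne\bot$.
2. For each $\omega$ with $st_I(\omega)=\top$, the play visits a state with signal $\omega$ and then the bad state. Here $J$ wins if and only if $st_J(\omega)=\top$.
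3. For each $i$ and each pair $\omega^0,\omega^1\in K_I$ not related by $I_i$, the opponent picks a bit $\beta$ and moves to a state with signal $\omega^\beta$. The public observation does not depend on $\beta$. Agent $i$ must play $\beta$ there to reach the good state. If $J$ keeps both signals, it wins if and only if $J_i$ separates them. If $J$ gives status $\top$ to one of them and status $\bot$ to neither, it wins.
4. For each $i\in Rec_I$, the opponent shows a public bit. Agent $i$ must play this bit in the next state, whose observation does not depend on it. Here $J$ wins if and only if $i\in Rec_J$.

Tests 1 and 2 together express $st_I\le st_J$. Given this, tests 3 and 4 express the other two conditions of Definition 4. ∎

In particular, every up-set $W$ is the set of winning variants of some instance, namely $\bigvee_{I\in W}\mathcal T_I$.

### 5.2 Simulating a game between two variants

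The next lemma is the main step. Under $J$, an agent may see the inputs of all the others except one. We use consistency tests to spread this single piece of ignorance along a walk of the conflict graph, until the extra information can no longer affect the agent's answers. A walk may repeat vertices.

**Lemma 5.** Fix $I\le J$ and a walk $a_1\to\dots\to a_k$ in $D(I,J)$. Let $(N,\chi)$ be a game with $k$ agents, and suppose that

- (i) the game is $k$-hierarchical, or
- (ii) $a_k\to a_1$ is also an edge.

One can compute in polynomial time an instance $\mathcal G$ such that $I$ wins $\mathcal G$ if $(N,\chi)$ is won, and $J$ does not win $\mathcal G$ otherwise. If $\chi$ is a safety goal, so is the goal of $\mathcal G$.

*Proof.* Indices are taken modulo $k$. Let $C=\{2,\dots,k\}$ in case (i), and $C=\{1,\dots,k\}$ in case (ii). For $\ell\in C$, fix witnesses $\omega_\ell^0,\omega_\ell^1$ of the edge $a_{\ell-1}\to a_\ell$. Thus $a_\ell$ distinguishes them under $I$, while $a_{\ell-1}$ confuses them under $J$. No other signals will occur, so neither variant deletes a state.

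We may assume that the $k$ agents of $N$ have the same set $Act$ of actions. A *query* is a pair $(r,c)$, where $1\le r\le k$ and $c$ is a class of $\sim_r$ in $N$. We encode queries by strings of $b$ bits.

*Construction.* In the initial state the opponent chooses a *mode*. It is either *play*, or *test $\ell$* for some $\ell$ with $\ell+1\in C$. The mode is stored in the state and is never observed. The play then proceeds in stages, each made of $B=kb+2$ states.

1. In the first state, which is blank, the opponent chooses queries $x_1,\dots,x_k$, subject to a constraint that depends on the mode.
2. The next $kb$ states show the bits of $x_1,\dots,x_k$ in order. For $\ell\in C$, a bit $\beta$ of $x_\ell$ is shown as the signal $\omega_\ell^\beta$. In case (i), the bits of $x_1$ are shown in the public observation of blank states.
3. In the last state, which is blank, every agent plays a tuple in $Act^k$. The *answer* $y_\ell$ is component $\ell$ of the tuple played by $a_\ell$.

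Apart from the bits of $x_1$ in case (i), the public observation shows only the position within the stage. All other choices of the coalition are ignored.

In mode *test $\ell$*, the only constraint is $x_\ell=x_{\ell+1}$. If $y_\ell\ne y_{\ell+1}$, the play moves to a blank absorbing error state with empty label. Otherwise the next stage begins.

In mode *play*, the state also stores a state $s$ of $N$, at first the initial one. The constraint is that each $x_\ell$ equals $(\ell,[s]_{\sim_\ell})$. At the end of the stage, $s$ is updated by the transition function of $N$, using $y_1,\dots,y_k$ and an action of the opponent. The states of the stage carry the label of $s$.

If $\chi=\mathsf Gp$, we label the initial state and the states of the test modes with $p$, and keep the goal. Otherwise we mark the states of the two kinds of modes with fresh atoms $\mathit{test}$ and $\mathit{play}$, and use the goal

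$$\mathsf X\big(\mathsf G\,\mathit{test}\vee(\mathit{play}\wedge\chi^B)\big).$$

Here $\chi^B$ is $\chi$ with every $\mathsf X$ replaced by $B$ copies of $\mathsf X$. A word satisfies $\chi$ if and only if the word obtained by repeating each letter $B$ times satisfies $\chi^B$. So with either goal, a test is won exactly when it avoids the error state, and mode *play* is won exactly when the simulated path of $N$ satisfies $\chi$. Since $k$ is fixed, the construction takes polynomial time.

*If $(N,\chi)$ is won, then $I$ wins.* Let $\sigma_1,\dots,\sigma_k$ be winning in $N$. Define a function $g$ on nonempty sequences of queries by

$$g\big((r,c_1)\cdots(r,c_t)\big)=\sigma_r(c_1\cdots c_t),$$

and let $g$ take a fixed value on sequences whose first components are not all equal. Let $u_\ell$ be the sequence of the values of $x_\ell$ so far. Under $I$, agent $a_\ell$ has recall and can decode $u_\ell$. Let it answer $y_\ell=g(u_\ell)$. In test $\ell$ we have $u_\ell=u_{\ell+1}$, so the two answers agree. In mode *play* the answers follow $\sigma_1,\dots,\sigma_k$. Hence every play is won.

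*If $J$ wins, then $(N,\chi)$ is won.* Fix a winning profile for $J$. Its plays never enter the error state. So the observations of every agent up to the end of stage $t$ are determined by the tuple $\vec u=(u_1,\dots,u_k)$ of query sequences of length $t$, whatever the mode and the earlier answers. For every such tuple, let $f_\ell(\vec u)$ be the answer $y_\ell$ that the strategy of $a_\ell$ prescribes on the corresponding observations.

For each $\ell$ with $\ell+1\in C$, these functions have two properties.

- The value $f_\ell(\vec u)$ does not depend on $u_{\ell+1}$, because $a_\ell$ confuses $\omega_{\ell+1}^0$ and $\omega_{\ell+1}^1$.
- If $u_\ell=u_{\ell+1}$, then $f_\ell(\vec u)=f_{\ell+1}(\vec u)$, because the opponent can produce $\vec u$ in test $\ell$.

Let $\vec u\,'$ be $\vec u$ with $u_{\ell+1}$ overwritten by $u_\ell$. The two properties give

$$f_\ell(\vec u)=f_\ell(\vec u\,')=f_{\ell+1}(\vec u\,').$$

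Component $\ell+1$ of $\vec u\,'$ is $u_\ell$, so repeating this step copies $u_\ell$ along the walk. In case (i), $k-\ell$ steps give

$$f_\ell(\vec u)=f_k(u_1,\dots,u_{\ell-1},u_\ell,\dots,u_\ell).\tag{1}$$

In case (ii), $k-1$ steps give

$$f_\ell(\vec u)=f_{\ell-1}(u_\ell,\dots,u_\ell).\tag{2}$$

For a finite sequence $\eta$ of states of $N$, let $\vec u(\eta)$ be the tuple of query sequences that mode *play* associates with $\eta$. Put $\sigma_\ell(\eta)=f_\ell(\vec u(\eta))$. This value depends only on what agent $\ell$ of $N$ observes along $\eta$. In case (ii), this follows from (2). In case (i), it follows from (1), because the observations of agent $\ell$ determine those of agents $1,\dots,\ell-1$.

So the $\sigma_\ell$ are strategies in $N$. Every path that follows them is simulated in mode *play* by a play of the winning profile, and therefore satisfies $\chi$. ∎

We now treat all stronger variants at once. For finite $k\ge1$, a *game of type $k$* is a $k$-hierarchical game. A *game of type $\infty$* is any game with two agents.

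**Lemma 6.** Fix a variant $I$ and $k\in\{1,2,\dots\}\cup\{\infty\}$. From a game $Q$ of type $k$ one can compute in polynomial time an instance $\mathcal F_I(Q)$ such that:

1. if $Q$ is won, then $Win(\mathcal F_I(Q))={\uparrow}I$;
2. otherwise, for every $J\in Win(\mathcal F_I(Q))$ there is a variant $H$ with $I\le H\le J$ and $ht(H)<k$.

If $Q$ has a safety goal, so does $\mathcal F_I(Q)$.

*Proof.* Consider any $J\ge I$ with $len(I,J)\ge k$. If $k$ is finite, $D(I,J)$ has a walk with $k$ vertices, and we apply case (i) of Lemma 5. If $k=\infty$, it has a cycle, with at least two vertices. We then add agents without influence to $Q$ until their number matches the cycle, and apply case (ii). Call the resulting instance $\mathcal G_J$.

Let $\mathcal F_I(Q)$ be the conjunction of $\mathcal T_I$ and all the $\mathcal G_J$. The number of conjuncts is constant.

If $Q$ is won, then $I$ wins every conjunct, and claim 1 follows from Lemmas 2–4. Suppose that $Q$ is not won and that $J$ wins the conjunction. Then $J\ge I$ by Lemma 4. Moreover $len(I,J)<k$, since otherwise $J$ would not win the conjunct $\mathcal G_J$. Lemma 1 provides $H$. ∎

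### 5.3 The classification

A *question* is a pair $(\mathcal Y,\mathcal N)$ of disjoint nonempty families of up-sets. An algorithm *solves* it if it halts on every instance $\mathcal G$, accepts when $Win(\mathcal G)\in\mathcal Y$, and rejects when $Win(\mathcal G)\in\mathcal N$. Hardness refers to polynomial-time reductions that produce only instances of these two kinds.

The *rank* of the question is

$$\max_{W\in\mathcal Y,\ W'\in\mathcal N}\ \min\{ht(A):A\in W\mathbin{\triangle}W'\},$$

where $\triangle$ is symmetric difference. It is the least $h$ such that the variants of height at most $h$ determine the answer. It belongs to $\{0,\dots,n\}\cup\{\infty\}$.

We can now prove the main result.

**Theorem 5.** Fix $n$, $\Omega$ and a question of rank $h$.

1. If $h=\infty$, no algorithm solves the question, even for safety goals.
2. If $1\le h<\infty$, the question is $h$-EXPTIME-complete for ATL goals and $(h+1)$-EXPTIME-complete for arbitrary goals.
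3. If $h=0$, the question can be solved in polynomial space.

*Proof.* For the upper bounds, list the winning variants of height at most $h$, using Theorem 3. Accept if they are exactly the variants of height at most $h$ in some member of $\mathcal Y$. By the definition of rank, no member of $\mathcal N$ passes this test.

For the lower bounds, let $h\ge1$, possibly infinite. Choose $W\in\mathcal Y$ and $W'\in\mathcal N$ that contain the same variants of height less than $h$. For games $Q,Q'$ of type $h$, put

$$\mathcal G(Q,Q')=\bigvee_{I\in W}\mathcal F_I(Q)\ \vee\ \bigvee_{I\in W'}\mathcal F_I(Q').$$

Suppose that $Q$ is won and $Q'$ is not. By Lemma 6, the first group of disjuncts is won exactly by the variants in $\bigcup_{I\in W}{\uparrow}I=W$. Let $J$ win a disjunct of the second group. Then $I\le H\le J$ for some $I\in W'$ and some $H$ of height less than $h$. Since $W'$ is an up-set, $H\in W'$. By the choice of $W$ and $W'$, also $H\in W$, and hence $J\in W$. Therefore $Win(\mathcal G(Q,Q'))=W$. By symmetry, if $Q'$ is won and $Q$ is not, then $Win(\mathcal G(Q,Q'))=W'$.

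Let $h$ be finite, and let $L$ be in $h$-EXPTIME. Apply Theorem 2 to $L$ and to its complement. From a word $w$ we obtain, in polynomial time, games $Q_w,Q'_w$ of type $h$ with safety goals, such that $Q_w$ is won if and only if $w\in L$, and $Q'_w$ is won if and only if $w\notin L$. Then $w\mapsto\mathcal G(Q_w,Q'_w)$ is the required reduction. With arbitrary goals, the same argument applies to every $L$ in $(h+1)$-EXPTIME.

Let $h=\infty$. Take disjoint recursively enumerable sets $L_0,L_1$ that no decidable set separates. By Theorem 1 we can compute games $Q_w,Q'_w$ with two agents and safety goals, such that $Q_w$ is won if and only if $w\notin L_0$, and $Q'_w$ is won if and only if $w\notin L_1$. Then $Win(\mathcal G(Q_w,Q'_w))$ equals $W$ for $w\in L_1$, and $W'$ for $w\in L_0$. An algorithm solving the question would separate $L_1$ from $L_0$. ∎

For $I\le J$, let $\mathit{Gap}(I,J)$ be the question that asks to accept when $I$ wins, and to reject when $J$ does not win.

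**Theorem 6.** The rank of $\mathit{Gap}(I,J)$ is $len(I,J)$. In particular, the following are equivalent:

- some algorithm solves $\mathit{Gap}(I,J)$;
- the graph $D(I,J)$ is acyclic;
- a variant of finite height lies between $I$ and $J$.

*Proof.* If an up-set $W$ contains $I$ and an up-set $W'$ omits $J$, then $W\setminus W'$ contains every variant between $I$ and $J$. For the up-sets $W={\uparrow}I$ and $W'={\uparrow}I\setminus{\downarrow}J$, the symmetric difference contains nothing else. So the rank is the least height of a variant between $I$ and $J$. Now apply Lemma 1 and Theorem 5. ∎

**Example 2.** Keeping a promise of Section 3 amounts to solving $\mathit{Gap}(P,J)$. By Example 1, the rank is 1 in case (a), $\infty$ in case (b), and 3 in case (c). This proves the claims made there.

Finally, we compare Algorithm 1 with all other sound procedures.

**Theorem 7.** Fix $n$, $\Omega$, a variant $P$ and an up-set $W$. Suppose that some procedure is sound for $P$ and is conclusive on every instance $\mathcal G$ with $Win(\mathcal G)=W$.

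1. $\mathit{Approximate}_n$ is conclusive on all these instances.
2. If the procedure runs in $(h+1)$-EXPTIME, with $h\ge1$, then $\mathit{Approximate}_h$ is conclusive on all of them.

The same holds for procedures restricted to ATL goals, with $h$-EXPTIME in item 2.

*Proof.* If $P\in W$, let $W'=W\setminus{\downarrow}P$. Otherwise let $W'=W\cup{\uparrow}P$. In both cases $W'$ is an up-set, and exactly one of $W,W'$ contains $P$.

On the instances with $Win(\mathcal G)=W$, the procedure returns the correct verdict. By soundness, it never returns that verdict on the instances with $Win(\mathcal G)=W'$. So it solves the question $(\{W\},\{W'\})$. By Theorem 5, the rank of this question is finite, hence at most $n$. Under the time bound of item 2, the rank is at most $h$, by Theorem 5 and the time hierarchy theorem.

Thus some $H\in W\mathbin{\triangle}W'$ has height at most $n$, respectively at most $h$. If $P\in W$, then $H\le P$ and $H\in W$, so line 2 of Algorithm 1 applies. Otherwise $P\le H$ and $H\notin W$, so line 3 applies. ∎

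## 6 The information needed by a coalition

In this section $\Omega$ is part of the input. Call a variant *full* if it keeps all signals and gives recall to all agents. Its *cost* is $\sum_{i\in\Gamma}\log_2|\Omega/A_i|$, the number of private bits that the coalition receives per round. Let $opt(\mathcal G)$ be the least cost of a full variant that wins $\mathcal G$, or $\infty$ if there is none.

An algorithm has *ratio* $\rho$ if it halts on every instance and, whenever $opt(\mathcal G)$ is finite, returns a number between $opt(\mathcal G)$ and $\rho\cdot opt(\mathcal G)$. Numbers may be given as rationals or as logarithms of integers.

For $1\le h\le n$, split $n$ into $h$ parts $n_1,\dots,n_h$ that differ by at most one, and put

$$\rho(n,h)=\frac{n^2+n_1^2+\dots+n_h^2}{2n}.$$

Thus $\rho(n,1)=n$ and $\rho(n,n)=(n+1)/2$. If $h$ divides $n$, then $\rho(n,h)=\frac n2\left(1+\frac1h\right)$.

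**Theorem 8.** Let $n\ge2$ and $1\le h\le n$. The best ratio achievable in $h$-EXPTIME for ATL goals, and in $(h+1)$-EXPTIME for arbitrary goals, is exactly $\rho(n,h)$. No algorithm has a ratio below $(n+1)/2$.

*Proof.* Suppose that $\lambda$ assigns the agents to levels $1,\dots,h$, of sizes $m_1,\dots,m_h\ge0$. The number of ordered pairs $(i,j)$ with $\lambda(j)\le\lambda(i)$ is

$$\frac{n^2+m_1^2+\dots+m_h^2}{2}\ \ge\ n\,\rho(n,h),\tag{3}$$

with equality for the sizes $n_1,\dots,n_h$.

*Upper bound.* Return the least cost of a winning full variant of height at most $h$, or $\infty$ if there is none. Theorem 3 gives the running time.

Let $A$ be an optimal full variant, and let $c_j=\log_2|\Omega/A_j|$. Choose $\lambda$ uniformly at random among the assignments with sizes $n_1,\dots,n_h$. Let $H$ be the full variant with $H_i=\bigcap_{\lambda(j)\le\lambda(i)}A_j$. It has height at most $h$, and it wins by Lemma 2. Its cost is at most

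$$\sum_j c_j\cdot|\{i:\lambda(j)\le\lambda(i)\}|.$$

By symmetry and (3), the coefficient of each $c_j$ has expectation $\rho(n,h)$. So some choice of $\lambda$ gives cost at most $\rho(n,h)\cdot opt(\mathcal G)$.

*Lower bound.* Let $\Omega=\{0,1\}^n$, and let $I$ be the full variant in which agent $i$ sees only bit $i$. Consider the up-sets

$$W={\uparrow}I,\qquad W'=\bigcup\{{\uparrow}H: I\le H,\ ht(H)\le h\}.$$

They contain the same variants of height at most $h$. They differ on $I$, because $ht(I)=\infty$. So the question $(\{W\},\{W'\})$ has rank greater than $h$.

If $Win(\mathcal G)=W$, then $opt(\mathcal G)\le n$.

Suppose that $Win(\mathcal G)=W'$. Then $opt(\mathcal G)$ is finite, since $W'$ contains the full variant in which everybody sees all bits. Let $J\in W'$ be full, and take $I\le H\le J$ with $ht(H)\le h$. Then $H$ is full too. Number its distinct relations from the coarsest to the finest, and let $\lambda(i)$ be the number of $H_i$. If $\lambda(j)\le\lambda(i)$, then $J_i\subseteq H_i\subseteq H_j\subseteq I_j$, so the $J_i$-class of a signal determines its bit $j$. Hence

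$$\log_2|\Omega/J_i|\ge|\{j:\lambda(j)\le\lambda(i)\}|.$$

By (3), $opt(\mathcal G)\ge n\,\rho(n,h)$.

An algorithm with a ratio below $\rho(n,h)$ would therefore solve a question of rank greater than $h$. By Theorem 5 and the time hierarchy theorem, it cannot meet the stated time bound. For $h=n$ the rank is infinite, and no such algorithm exists. ∎

## 7 Conclusions and Future work

We have classified the questions that can be answered about the variants of a model obtained by deleting signals, changing observations and removing recall. For formulas with one strategic operator, the hierarchical variants carry all the computable information, and each further level costs exactly one exponential. In particular, within the 2EXPTIME budget of [13], the best guarantees come from the variants in which all agents with recall have the same information.

This optimality concerns guarantees that depend only on the set of winning variants and hold for all models. It does not prevent a procedure from doing better on particular transition structures, as in [5, 7, 8]. We leave open the classification for fixed communication architectures, where some signals are produced by the agents themselves. We also leave open its extension to Strategy Logic, where the information of the opponents matters too.

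## Appendix: the lower bounds of Theorem 2

The argument follows Peterson and Reif [18].

A *machine game* has fixed finite alphabets of actions and observations, and a deterministic Turing machine with input $w$, the *referee*. In each round the referee reads a joint action, computes, issues an observation for each agent, and may declare a loss. The observation of agent $r+1$ includes that of agent $r$. The coalition must avoid a loss forever. An alternating machine that halts on all branches gives a machine game of the same space, with one agent who is shown all moves.

*Compression.* Suppose that the referee uses space $2^s$, where $s\ge\log|w|$ is space constructible. At the cost of a constant factor in space, we may assume that it has one tape. By sweeping the tape and counting the sweeps, it can also make the duration of each round independent of the play.

Add a new, best informed agent, who is shown all the old actions and observations. This agent must spell out the successive configurations of the old referee, one symbol per round. At the start, the opponent chooses a tape position $j$, bit by bit and unseen. The new referee stores $j$, the current position, the last old joint action, and the symbols around $j$ in the previous configuration. It declares a loss if the symbol spelled at $j$ is wrong. When a spelled configuration reads actions, issues observations or declares a loss, the new referee does the same. In all other rounds the old agents see a constant. This takes space $O(s)$.

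A winning profile never misspells: nobody sees $j$, so the first wrong symbol would be caught for some choice of $j$. With correct spelling, the old agents receive exactly their old observations, at predetermined times. Hence the new game is won if and only if the old one is. In the first compression, the new agent has the same information as the existing one, and we merge the two. So $k$ compressions give $k$ agents.

*Safety goals.* A language in $k$-EXPTIME is decided by an alternating machine in $(k-1)$-fold exponential space [11], which means polynomial space for $k=1$. After $k$ compressions the referee uses logarithmic space. Its configurations between rounds are the states of a $k$-hierarchical game of polynomial size with a safety goal.

*Arbitrary goals.* For a language in $(k+1)$-EXPTIME, $k$ compressions leave a referee with polynomial space, which we normalise as above. Now let the opponent spell its configurations, on atoms that no agent observes. The model forwards the spelled observations to the agents, and records their last joint action on further hidden atoms. The goal says that some symbol is wrong or that no loss is ever declared. Corresponding cells of consecutive configurations lie at a fixed polynomial distance, so the goal has polynomial size. The coalition wins whenever the opponent misspells, and otherwise it plays the machine game. ∎
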